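\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathbf{Q}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\dist}{\mathrm{d}_1}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cy}{\mathsf{C}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{A double jump for couplings between sparse block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how closely a two-community stochastic block model with constant average degree $c$ and bias $\delta$ can be coupled, in edit distance, to $G(n,c/n)$. Hirst showed that $O(\sqrt n)$ edits suffice in expectation when $\delta^2<c$, and $\Omega(n)$ edits are known to be necessary when $\delta^2>c$. We show that for $\delta^2<c$ the number of edits can be made bounded in probability, and we find the limit of the least possible probability that it exceeds a given value. We also treat the threshold $\delta^2=c>1$, where contiguity fails. There $O(\sqrt n/(\log n)^{1/4})$ edits suffice in expectation, while every coupling needs $n^{1/2-o(1)}$ edits with high probability. The typical distance between the models thus jumps from $O(1)$ to $n^{1/2+o(1)}$ to $\Theta(n)$.
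\end{abstract}

\section{Introduction}
In the theory of dense graph limits, a large sample essentially determines the graphon it was drawn from. Bollob\'as and Riordan \cite{BR11} observed that this fails for graphs with $\Theta(n)$ edges: samples from two different kernels can sometimes be coupled to agree outside $o(n)$ edges. The relevant measure of agreement is the \emph{edit distance}
\[ \dist(G,H)=\min_{G'\cong G}|E(G')\triangle E(H)| \]
between graphs on $[n]$.

The basic test case is the planted bisection model. Fix $c>0$ and $|\delta|\le c$. Give the vertices independent uniform spins $\sigma_v\in\{\pm1\}$, and then include each edge $uv$ independently with probability $(c+\delta\sigma_u\sigma_v)/n$. Let $\P$ be the law of this graph and $\Q$ the law of $G(n,c/n)$. Write $\Pi(\P,\Q)$ for the set of couplings, and put
\[ W_n=\min_{\mu\in\Pi(\P,\Q)}\E_\mu[\dist(G,H)],\qquad \lambda=\delta^2/c. \]
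Conjecture 6.3 of \cite{BR11} predicts that $W_n=o(n)$ holds when $\lambda<1$ and fails when $\lambda>1$. The first half was proved by Hirst, who combined transport duality with the contiguity theorem of Mossel, Neeman and Sly \cite{MNS15}.

\begin{thm}[Hirst \cite{Hir21}]\label{thm:hirst}
If $0\le\delta<\sqrt c$, then $W_n=O(\sqrt n)$.
\end{thm}

Hirst suggested that $\sqrt n$ is the correct order. His cycle packing argument gives $W_n\ge \delta^k/(2k)-o(1)$ for $k=\lfloor(\log n)^{1/3}\rfloor$, so $W_n$ is certainly unbounded when $\delta>1$. The second half of the conjecture follows from work of Banks, Mohanty and Raghavendra \cite[Theorem 2.2]{BMR21}. For $\lambda>1$ they give a test between $\P$ and $\Q$ that withstands $\Omega(n)$ adversarial edits, so every coupling has $\dist(G,H)=\Omega(n)$ with high probability (w.h.p.). See \cite{DdNS21,MRW24} for robust recovery in the same range. None of these results covers $\lambda=1$.

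Our first result is that below the threshold, although $W_n$ may diverge, a bounded number of edits is typically enough. Let $\xi=(\xi_k)_{k\ge3}$ and $\xi'=(\xi'_k)_{k\ge3}$ each be a sequence of independent Poisson variables, with
\[ \E\xi_k=\frac{c^k}{2k},\qquad \E\xi_k'=\frac{c^k+\delta^k}{2k}. \]
Given a coupling $\nu$ of the two sequences, write $\Delta=\sum_{k\ge3}|\xi_k-\xi_k'|\in[0,\infty]$.

\begin{thm}\label{thm:tight}
Fix $c$ and $\delta$ with $\lambda<1$.
\begin{enumerate}
\item[(a)] There are couplings $\nu$ with $\Delta<\infty$ almost surely. For every such $\nu$ and every $\omega_n\to\infty$, there are $\mu_n\in\Pi(\P,\Q)$ under which $\dist(G,H)$ converges in distribution to $\Delta$ and $\E_{\mu_n}[\dist(G,H)]\le W_n+\omega_n$.
\item[(b)] For every integer $t\ge0$,
\[ \lim_{n\to\infty}\ \min_{\mu\in\Pi(\P,\Q)}\mu\big(\dist(G,H)>t\big)=\rho(t):=\inf_\nu\nu(\Delta>t). \]
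\item[(c)] If $|\delta|>1$ and $\tau=\frac{\log c}{2\log|\delta|}-1$, then $\rho(t)=\Theta\big(t^{-\tau}(\log t)^{-\tau-1/2}\big)$ as $t\to\infty$.
\end{enumerate}
\end{thm}

The exponent $\tau$ tends to zero as $\lambda\uparrow1$. The next two theorems describe what happens at the threshold. The upper bound sharpens Theorem \ref{thm:hirst} and extends it to $\lambda=1$.

\begin{thm}\label{thm:ub}
Fix $c>0$. Uniformly over all $\delta$ with $\lambda\le1$,
\[ W_n=O\left(\frac{\sqrt n}{(\log n)^{1/4}}\right). \]
\end{thm}

The lower bound, which takes most of the work, shows that the exponent $1/2$ is exact at the threshold. This remains so even if the coupling only has to succeed with a small constant probability.

\begin{thm}\label{thm:lb}
Fix $c>1$. Suppose that $\lambda=1$, or more generally that $\delta=\delta(n)$ satisfies $0\le1-\lambda=o(1/\log n)$. Then for every $\eta>0$,
\[ \max_{\mu\in\Pi(\P,\Q)}\mu\big(\dist(G,H)\le n^{1/2-\eta}\big)\longrightarrow0. \]
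In particular $W_n=n^{1/2+o(1)}$.
\end{thm}

\section{Preliminaries}
Throughout, $p=c/n$ and $n$ is large. Paths and cycles have no repeated vertices, and their length is their number of edges. A single vertex is a path of length zero. The letter $C$ denotes constants that do not depend on $n$.

\subsection{Optimal transport}
We use Monge--Kantorovich duality in the following finite form; see \cite{San15}.

\begin{prop}\label{prop:dual}
Let $d$ be a pseudometric on a finite set, and let $\alpha,\beta$ be nonnegative measures on it of equal mass. The minimum of $\int d\,\mathrm{d}\mu$ over nonnegative measures $\mu$ with marginals $\alpha,\beta$ equals the maximum of $\int f\,\mathrm{d}\alpha-\int f\,\mathrm{d}\beta$ over functions $f$ that are $1$-Lipschitz for $d$.
\end{prop}

We will also \emph{correct marginals}. If the two members of a random pair have laws within total variation distance $\epsilon$ and $\epsilon'$ of two target laws, then composing with maximal couplings gives a pair with exactly the target laws. The new pair equals the old one with probability at least $1-\epsilon-\epsilon'$.

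\subsection{Stochastic block models}
Let $X_k(G)$ be the number of $k$-cycles in $G$, and let $X^K=(X_3,\dots,X_K)$. The truncations $\xi^K$ and $\xi'^K$ are defined in the same way.

\begin{prop}[see \cite{BJR07,MNS15}]\label{prop:poisson}
Fix $c,\delta,K$. Then $X^K$ converges in distribution to $\xi^K$ under $\Q$ and to $\xi'^K$ under $\P$. In both models the cycles of length at most $K$ are w.h.p.\ vertex-disjoint.
\end{prop}

Indeed, under $\P$ a given $k$-cycle appears with probability $(c^k+\delta^k)/n^k$, vertex-disjoint cycles appear independently, and overlapping cycles contribute $O(1/n)$ to each mixed factorial moment.

We next recall the orthogonal expansion that underlies the low-degree method \cite{HS17}. Let $G_e$ be the indicator of the edge $e$, and put
\[ a_e=G_e-p,\qquad a(S)=\prod_{e\in S}a_e \]
for an edge set $S$. Under $\Q$ the functions $a(S)$ form an orthogonal basis, with $\E_\Q a(S)^2=(p(1-p))^{|S|}$. Call $S$ \emph{even} if all its degrees are even. Since $\E_\P[a_{uv}\mid\sigma]=\delta\sigma_u\sigma_v/n$,
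\begin{equation}\label{eq:mean}
\E_\P\, a(S)=(\delta/n)^{|S|}\,\one[S\text{ is even}].
\end{equation}
Let $\Ec_m$ be the family of even sets of $m$ edges of $K_n$, and let $b_m=|\Ec_m|/(n(1-p))^m$. Write $L=\mathrm{d}\P/\mathrm{d}\Q$.

\begin{lem}\label{lem:even}
For all $m\ge1$ we have $b_m\le Cm^{-1/2}$, where $C$ depends only on $c$. For fixed $\lambda<1$,
\[ \limsup_{n\to\infty}\E_\Q L^2\le\exp\Big(\sum_{k\ge3}\frac{\lambda^k}{2k}\Big). \]
\end{lem}

\begin{proof}
An even set is an edge-disjoint union of cycles, and $K_n$ has at most $n^k/(2k)$ cycles of length $k$. So, coefficient by coefficient,
\begin{equation}\label{eq:gf}
\sum_m|\Ec_m|(z/n)^m\ \preceq\ \exp\Big(\sum_{k\ge3}\frac{z^k}{2k}\Big)\ \preceq\ (1-z)^{-1/2}.
\end{equation}
Hence $|\Ec_m|\le n^mm^{-1/2}$. This proves the first claim for $m\le3n$, where $(1-p)^{-m}$ is bounded. For $m>3n$ we have $|\Ec_m|\le(en^2/2m)^m\le(en/6)^m$, so $b_m\le2^{-m}$. Finally, \eqref{eq:mean} and Parseval's identity give $\E_\Q L^2=\sum_mb_m\lambda^m$. Now apply \eqref{eq:gf} at $z=\lambda/(1-p)$.
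\end{proof}

The last preliminary handles products in which edges are repeated.

\begin{lem}\label{lem:product}
Suppose $\lambda\le1$. Let $\Gamma\subseteq K_n$ have $m$ edges and a cycle space of dimension $g$. For each edge $e$ of $\Gamma$ let $\psi_e=G_e^{i_e}a_e^{j_e}$, where $i_e,j_e\geq 0$ are integers with $i_e+j_e\ge1$. Let $m_1$ be the number of edges with $(i_e,j_e)=(0,1)$. Then
\[ \Big|\E_\P\prod_e\psi_e\Big|\le2^g\,n^{-m}\,c^{m-m_1/2}. \]
\end{lem}

\begin{proof}
Regard $\psi_e$ as a function of $G_e$. For $e=uv$ we have $\E_\P[\psi_e\mid\sigma]=\alpha_e+\beta_e\sigma_u\sigma_v$, where $\alpha_e=\E_\Q\psi_e$ and $\beta_e=(\delta/n)(\psi_e(1)-\psi_e(0))$. If $\psi_e=a_e$, then $\alpha_e=0$ and $|\beta_e|\le\sqrt c/n$. Otherwise $|\psi_e|\le G_e$ or $|\psi_e|\le a_e^2$, which gives $|\alpha_e|\le p$ and $|\beta_e|\le|\delta|/n\le p$. Averaging over $\sigma$ leaves the sum of $\prod_{e\in S}\beta_e\prod_{e\notin S}\alpha_e$ over the $2^g$ even sets $S\subseteq E(\Gamma)$.
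\end{proof}

\section{Proofs}
Below the threshold, the two models differ essentially only in their numbers of short cycles, and we adjust these numbers one edge at a time. At the threshold, cycles on all scales matter. The upper bound then comes from duality and the orthogonal expansion. For the lower bound we use signed counts of cycles much longer than the typical distance between vertices, and we show that no set of $n^{1/2-\eta}$ deletions can change these counts appreciably.

\subsection{Bounded couplings below the threshold}
Fix $\lambda<1$ and $K\ge3$. Let $\Q_x$ be $\Q$ conditioned on $X^K=x$, and let $\P^K=\sum_x\P(X^K=x)\,\Q_x$. The first lemma is the usual small subgraph conditioning step \cite{RW94,Jan95}, which was applied to block models in \cite{MNS15}.

\begin{lem}\label{lem:suff}
We have $\limsup_n\|\P-\P^K\|_{\mathrm{TV}}\le\epsilon_K$, where $\epsilon_K\to0$ as $K\to\infty$.
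\end{lem}

\begin{proof}
The density of $\P^K$ with respect to $\Q$ is $L_K=\E_\Q[L\mid X^K]$. A direct calculation gives
\begin{equation}\label{eq:chi}
\sum_{j\ge0}\frac{\Pr(\xi'_k=j)^2}{\Pr(\xi_k=j)}=\exp\Big(\frac{\lambda^k}{2k}\Big).
\end{equation}
By Proposition \ref{prop:poisson} and Fatou's lemma, $\liminf_n\E_\Q L_K^2\ge\exp(\sum_{k=3}^K\lambda^k/2k)$. Since $\E_\Q(L-L_K)^2=\E_\Q L^2-\E_\Q L_K^2$, the claim follows from Lemma \ref{lem:even}.
\end{proof}

Suppose that the cycles of length at most $K$ are vertex-disjoint in $G$, and also in $H$. Under any relabelling, each such cycle that lies in only one of the graphs contains its own edge of the symmetric difference. Hence
\begin{equation}\label{eq:cyclelb}
\dist(G,H)\ge\|X^K(G)-X^K(H)\|_1.
\end{equation}
This bound can be attained.

\begin{lem}\label{lem:switch}
For fixed $K,x,y$, there is a coupling of $\Q_x$ and $\Q_y$ under which the edit distance is w.h.p.\ equal to $\|x-y\|_1$.
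\end{lem}

\begin{proof}
Both conditioning events have probability bounded away from zero, so \eqref{eq:cyclelb} applies w.h.p. It remains to prove the upper bound. By composing couplings, we may assume that $y$ is obtained from $x$ by increasing $x_k$ by one.

Consider the pairs $(H,G)$ with $X^K(H)=x$ and $X^K(G)=y$ in which $G$ is $H$ plus one edge. Give such a pair the weight $\Q(G)=\frac p{1-p}\Q(H)$. The marginals of this measure are
\[ \frac p{1-p}\,d^+(H)\,\Q(H)\one[X^K(H)=x]\quad\text{and}\quad d^-(G)\,\Q(G)\one[X^K(G)=y]. \]
Here $d^+$ counts the non-edges whose addition creates exactly one cycle of length at most $K$, that cycle having length $k$. Likewise $d^-$ counts the edges lying in exactly one cycle of length at most $K$, that cycle having length $k$.

On $\{X^K=y\}$ we have $d^-\le ky_k$, with equality w.h.p. Under $\Q$, the number of paths of length $k-1$ has mean $(1+o(1))nc^{k-1}/2$ and variance $O(n)$. It exceeds $d^+$ by the number of such paths whose ends are joined by a second path of length less than $K$. That number has mean $O(1)$, since the union of the two paths is connected and contains a cycle. Thus $\frac p{1-p}d^+\to c^k/2$ in $L^1(\Q)$. After normalization, the two marginals are therefore within $o(1)$ of $\Q_x$ and $\Q_y$ in total variation, and we can correct them.
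\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Let $\nu$ be any coupling of $\xi$ and $\xi'$, and put $\Delta_K=\|\xi^K-\xi'^K\|_1$. Sample $(\xi,\xi')$, and then sample $(H,G)$ using Lemma \ref{lem:switch} with $x=\xi^K$ and $y=\xi'^K$. (Take arbitrary graphs if a conditioning event is empty for the current $n$.) For fixed $K$, dominated convergence gives $\dist(G,H)=\Delta_K$ w.h.p. By Proposition \ref{prop:poisson}, the laws of $G$ and $H$ are within $o(1)$ of $\P^K$ and $\Q$. Correcting them to $\P$ and $\Q$, we get $\Pr(\dist(G,H)\ne\Delta_K)\le\epsilon_K+o(1)$. Now let $K\to\infty$ sufficiently slowly with $n$. As $\Delta_K\uparrow\Delta$, we obtain $\mu_n\in\Pi(\P,\Q)$ with
\begin{equation}\label{eq:realize}
\mu_n(\dist>t)\to\nu(\Delta>t)\qquad\text{for every fixed }t.
\end{equation}

(a) By \eqref{eq:chi}, the total variation distance between $\xi_k$ and $\xi'_k$ is $O(\lambda^{k/2}k^{-1/2})$. If we couple the coordinates maximally and independently, then $\Delta<\infty$ almost surely by the Borel--Cantelli lemma.

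Given any $\nu$ with $\Delta<\infty$, take $\mu_n$ as in \eqref{eq:realize}. Let $\mu'$ be its restriction to $\{\dist\le\omega_n/2\}$, with marginals $\P'$ and $\Q'$. It has mass $1-o(1)$. For every $1$-Lipschitz $f$,
\[ \int f\,\mathrm{d}(\P-\P')-\int f\,\mathrm{d}(\Q-\Q')\le W_n+\omega_n/2. \]
By Proposition \ref{prop:dual}, some measure $\mu''$ with marginals $\P-\P'$ and $\Q-\Q'$ has cost at most $W_n+\omega_n/2$. The coupling $\mu'+\mu''$ has both required properties.

(b) The upper bound is \eqref{eq:realize}. For the lower bound, take any couplings $\mu_n$ along any subsequence. Pass to a further subsequence on which the joint law of $(X_k(H))_{k\ge3}$ and $(X_k(G))_{k\ge3}$ converges in the product topology. The limit is a coupling $\nu$ of $\xi$ and $\xi'$. By \eqref{eq:cyclelb}, $\liminf\mu_n(\dist>t)\ge\nu(\Delta_K>t)$ for every $K$. Let $K\to\infty$.

(c) Put $m_k=|\delta|^k/(2k)$, and let $K$ be maximal with $\sum_{k=3}^Km_k\le t/2$. Then $m_K=\Theta(t)$, $K=\Theta(\log t)$ and $|\delta|^K=\Theta(t\log t)$. Since $\lambda^{1/2}=|\delta|^{-\tau}$, we must show that $\rho(t)=\Theta(\lambda^{K/2}K^{-1/2})$.

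For $k\le K$, obtain the variable of larger mean from the other by adding an independent Poisson variable of mean $m_k$. For $k>K$ use maximal couplings. Do this independently over $k$. Then $\nu(\Delta>t)\le e^{-\Omega(t)}+O(\lambda^{K/2}K^{-1/2})$.

Conversely, choose $k=K+O(1)$ with $m_k\ge2t$. Denote $\xi_k,\xi_k'$ by $\xi^-,\xi^+$, ordered so that their means are $M$ and $M+m_k$. Here $M=\Theta(c^k/k)$, so $m_k/\sqrt M=\Theta(\lambda^{K/2}K^{-1/2})\to0$, while $m_k\to\infty$. For every $\nu$, the Berry--Esseen theorem gives
\[ \nu(\Delta>t)\ge\Pr(\xi^+>M+t)-\Pr(\xi^->M)\ge\Omega\Big(\frac{m_k-t}{\sqrt M}\Big)-O\Big(\frac1{\sqrt M}\Big), \]
and the right side is $\Omega(m_k/\sqrt M)$.
\end{proof}

\subsection{The upper bound}
At $\lambda=1$ the bound of Lemma \ref{lem:even} is not summable, but it becomes summable after division by $m$. A Lipschitz function supplies exactly this factor. This is a discrete form of the familiar comparison between transport distances and negative Sobolev norms (see, for example, \cite{Pey18}).

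\begin{proof}[Proof of Theorem \ref{thm:ub}]
Let $f$ be $1$-Lipschitz for $\dist$. Put $\partial_ef(G)=f(G\cup\{e\})-f(G\setminus\{e\})$ and $\partial_S=\prod_{e\in S}\partial_e$. Then $f=\sum_S\hat f(S)a(S)$ with $\hat f(S)=\E_\Q\partial_Sf$. Since $|\partial_ef|\le1$, we have $|\hat f(S)|\le2^{|S|}$ for $S\neq\emptyset$, and
\begin{equation}\label{eq:energy}
\sum_S|S|\,(p(1-p))^{|S|}\hat f(S)^2=p(1-p)\sum_e\E_\Q(\partial_ef)^2\le\frac{cn}2.
\end{equation}
By \eqref{eq:mean},
\begin{equation}\label{eq:diff}
\E_\P f-\E_\Q f=\sum_{m\ge1}\ \sum_{S\in\Ec_m}(\delta/n)^m\hat f(S).
\end{equation}
Let $C_1=1+2\sqrt c$, and let $D\ge1$ be an integer. As $|\Ec_m|\le n^m$, the terms with $m\le D$ contribute at most $\sum_{m\le D}(2\sqrt c)^m\le C_1^D$. By Cauchy--Schwarz, \eqref{eq:energy} and Lemma \ref{lem:even}, the remaining terms contribute at most
\[ \Big(\frac{cn}2\sum_{m>D}\frac{b_m\lambda^m}m\Big)^{1/2}\le C\sqrt n\,D^{-1/4}. \]
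Take $D=\lfloor\log n/(4\log C_1)\rfloor$ and apply Proposition \ref{prop:dual}.
\end{proof}

\subsection{The lower bound}
In this subsection $c>1$ is fixed and $\lambda\le1$. We allow $\delta$ to depend on $n$, and all estimates are uniform in $\delta$. Statements about $\P$ therefore include $\Q$ as the case $\delta=0$. Put
\[ \ell=\lceil\log_cn\rceil,\qquad\text{so that}\qquad n\le c^\ell\le cn. \]
We use the signed cycle counts
\[ Y_k(G)=\sum_{\Cy}a(\Cy), \]
where $\Cy$ ranges over the $k$-cycles of $K_n$. These statistics were used for denser block models by Banerjee \cite{Ban18}, and sums of centred weights over long paths are central to \cite{Mas14,MNS18}. The new ingredient is their stability under arbitrary deletions.

\begin{prop}\label{prop:stable}
For every $\eta\in(0,1/2)$ there is a positive integer $A=A(c,\eta)$ such that, for each fixed integer $B>A$, the following holds w.h.p.\ for $G\sim\P$. For all $T\subseteq E(G)$ with $|T|\le n^{1/2-\eta}$ and all $A\ell\le k\le B\ell$,
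\[ |Y_k(G\setminus T)-Y_k(G)|\le c^{k/2}n^{-\eta/2}. \]
\end{prop}

We first show that this is enough.

\begin{proof}[Proof of Theorem \ref{thm:lb}]
We may assume $\eta<1/2$. Take $A$ and $B$ as in Proposition \ref{prop:stable}, and set
\[ F=\sum_{k=A\ell}^{B\ell}\big(\operatorname{sign}(\delta)\sqrt c\,\big)^{-k}\,Y_k,\qquad h=\frac12\log\frac BA. \]
Then $\E_\Q F=0$, while \eqref{eq:mean} and the assumption on $\lambda$ give
\[ \E_\P F=\sum_{k=A\ell}^{B\ell}\frac{n(n-1)\cdots(n-k+1)}{2k\,n^k}\lambda^{k/2}=h+o(1). \]

We claim that $\var F\le2h+o(1)$ in both models. Vertex-disjoint cycles give independent terms. Lemma \ref{lem:product} gives $\E\,a(\Cy)^2\le2p^k$ for a $k$-cycle, so the diagonal contributes at most $2h+o(1)$. Now take distinct cycles of lengths $k,k'$ with a common vertex. Their intersection consists of $z\ge1$ disjoint paths, and their union is connected, with $v$ vertices and $v+z$ edges, say. By Lemma \ref{lem:product} and \eqref{eq:mean}, their covariance is at most $(2^{z+1}+1)c^{(k+k')/2}n^{-v-z}$ in absolute value. Each common path is described by its length, its relative direction and its position in each cycle. So there are at most $(2(B\ell)^3)^z$ intersection patterns, each realized at most $n^v$ times. These pairs contribute at most $(B\ell)^2\sum_{z\ge1}(C\ell^3/n)^z=o(1)$ to $\var F$, which proves the claim.

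Suppose that $G$ and $H$ both satisfy the conclusion of Proposition \ref{prop:stable} and that $\dist(G,H)\le n^{1/2-\eta}$. That conclusion and the value of $F$ are invariant under relabelling. We may therefore assume that $G\cap H$ is obtained from each graph by deleting at most $n^{1/2-\eta}$ edges. Comparing both graphs with $G\cap H$ gives
\[ |F(G)-F(H)|\le2B\ell\,n^{-\eta/2}=o(1). \]
Hence, uniformly in $\mu$, Chebyshev's inequality gives
\[ \mu(\dist\le n^{1/2-\eta})\le\P(F\le2h/3)+\Q(F\ge h/3)+o(1)\le\frac{36}h+o(1). \]
Since $A$ does not depend on $B$, we can make $h$ as large as we like.
\end{proof}

To prove Proposition \ref{prop:stable}, we cut each cycle into pieces that stay close to $T$ and pieces whose weights do not involve $T$. Pieces of the second kind are controlled by cancellation (Lemma \ref{lem:moment}), and those of the first kind by counting (Lemma \ref{lem:small}).

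A \emph{template} is a vertex-disjoint union of paths in which some ends are \emph{pinned} and each edge is either \emph{plain} or \emph{centred}. Every component must be of one of two types.
\begin{itemize}
\item A \emph{bridge} has length at least $\ell$, both ends pinned, and all edges centred.
\item A \emph{tail} has any length, possibly zero, and exactly one pinned vertex, which is an end. Its edges may be of either kind.
\end{itemize}
Fix distinct images in $[n]$ for the pinned vertices, and a set $\Omega\subseteq[n]$ avoiding these images. An \emph{embedding} maps the other vertices injectively into $\Omega$. Its weight is the product of $G_e$ over the images of plain edges and $a_e$ over the images of centred edges. Let $U$ be the sum of the weights of all embeddings.

\begin{lem}\label{lem:moment}
Fix $B$ and an even integer $q\ge2$. There is a constant $C=C(c,B,q)$ such that, for large $n$, every template with $r\ge1$ components and at most $B\ell$ vertices satisfies
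\[ (\E_\P U^q)^{1/q}\le(\log n)^{Cr}\prod_{\text{bridges }g}\frac{c^{|g|/2}}{\sqrt n}\ \prod_{\text{tails }g}c^{|g|}, \]
where $|g|$ denotes the length of $g$.
\end{lem}

\begin{proof}
Expand $U^q$ as a sum over $q$-tuples of embeddings. For one tuple, let $\Gamma$ be the union of the $q$ copies of the template. Let $b\le qr$ be the total number of bridges in these copies.

The \emph{excess} of a graph containing all the pins is its number of edges minus its number of unpinned vertices. Adding an embedded bridge or tail to such a graph never decreases the excess: starting from a pinned end, each new vertex is entered along a new edge. Adding a bridge that contains a new edge strictly increases the excess, because its last new edge leads to an old vertex. Let $s\ge0$ be the excess of $\Gamma$. Then the pins together with any subcollection of the embedded paths have excess between $0$ and $s$.

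\emph{The contribution of one tuple.} Go through the $b$ bridges, selecting each one that contains an edge not covered by those selected before it. This selects at most $s$ bridges. Repeat the procedure afresh on the unselected bridges, selecting at most $s$ more. Every edge that lies in a bridge now lies in a selected bridge, and every edge that lies in at least two bridges lies in at least two selected bridges. In the notation of Lemma \ref{lem:product}, it follows that
\[ m-\frac{m_1}2\le\sum_{\text{selected bridges }g}\frac{|g|}2+\sum_{\text{tails }g}|g|, \]
where the sums run over all $q$ copies. At least $(b-2s)_+$ bridges are unselected, and each has $c^{|g|/2}\ge\sqrt n$. Thus $c^{m-m_1/2}\le\Psi^q\,n^{-(b-2s)_+/2}$, where
\[ \Psi=\prod_{\text{bridges }g}c^{|g|/2}\prod_{\text{tails }g}c^{|g|} \]
is a product over a single copy.

Every component of $\Gamma$ contains a pin, so its cycle space has dimension at most $s$. The \emph{shape} of a tuple records which vertices of the $q$ copies have equal images. There are at most $n^{m-s}$ tuples of a given shape. By Lemma \ref{lem:product}, their total contribution is at most $2^s\,\Psi^q\,n^{-\max(s,b/2)}$ in absolute value.

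\emph{The number of shapes.} The common vertices and common edges of two copies form a disjoint union of paths that contains all the pins. If there are $z$ paths, this graph has excess at most $2r-z$. By inclusion--exclusion, the union of the two copies has excess at least $z-2r$. Hence $z\le s+2r$. A common path is specified by the positions of its two ends in each of the two copies, and the pairwise intersections determine the shape. So there are at most $((B\ell)^4+1)^{q^2(s+2r)}$ shapes of excess $s$. Altogether, using $b\le qr$,
\[ \E_\P U^q\le\Psi^q\sum_{s\ge0}(\log n)^{C'(s+r)}n^{-\max(s,b/2)}\le\Psi^q(\log n)^{C''r}n^{-b/2}.\qedhere \]
\end{proof}

Apply the lemma to a single plain tail, and use Markov's inequality and a union bound with $q$ arbitrarily large. This gives a deterministic sequence $\Lambda=n^{o(1)}$ such that w.h.p.
\begin{equation}\label{eq:growth}
\text{for all $j\le\ell$, at most $\Lambda c^j$ paths of length $j$ start at any vertex of $G$.}
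\end{equation}
Inside a small set, the number of long paths grows much more slowly. For $N\subseteq[n]$, let $M_j$ be the $N\times N$ matrix whose $(x,y)$ entry counts the paths of length $j$ from $x$ to $y$ in $G[N]$. We write $\|\cdot\|$ for the operator norm.

\begin{lem}\label{lem:small}
For every $\zeta\in(0,1)$ there is $\kappa=\kappa(c,\zeta)>0$ such that, for each fixed $B$, the following holds w.h.p.\ for $G\sim\P$. For all $N\subseteq[n]$ with $|N|\le n^{1-\zeta}$ and all $j\le B\ell$,
\[ \|M_j\|\le c^{j/2}\,n^{-\kappa\lfloor j/(3\ell)\rfloor+o(1)}. \]
The $o(1)$ term is deterministic and does not depend on $N$ or $j$.
\end{lem}

The proof starts by approximating a sparse graph by tree-like subgraphs through a linear program, and by splitting paths into upward and downward steps. Both devices appear in the trace computation of \cite{BMR21}.

\begin{proof}
Let $\epsilon=C_0/\log n$, where $C_0$ is chosen so that $e^2c\,e^{-\zeta C_0/4}\le1/2$. Take $1\le s\le n^{1-\zeta}$ and $s'=\lfloor(1+\epsilon)s\rfloor+1$, so that $s'-s\ge(1+\epsilon s)/2$. Given the spins, all edge probabilities are at most $2c/n$. So the probability that some $s$ vertices span at least $s'$ edges is at most
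\[ \Big(\frac{en}s\Big)^s\Big(\frac{ecs}n\Big)^{s'}\le(e^2c)^sn^{-\zeta(s'-s)/2}\le2^{-s}n^{-\zeta/4}. \]
Thus w.h.p.\ every set of $s\le n^{1-\zeta}$ vertices spans at most $(1+\epsilon)s$ edges. Assume this and \eqref{eq:growth}, and fix $N$. The rest of the proof is deterministic in $G$. Put
\[ \beta=\min\Big(\frac1{4C_0},\frac1{2\log c}\Big),\qquad D=\lfloor\beta\log n\rfloor, \]
so that $2D\epsilon\le1/2$ and $2D\le\ell$.

\emph{Orientations.} Any set of $i$ edges of $G[N]$ touches at least $i/(1+\epsilon)$ vertices. By the fractional form of Hall's theorem, each edge can distribute a weight of $1/(1+\epsilon)$ between its ends so that no vertex receives more than $1$. This is a fractional matching in the bipartite edge--vertex incidence graph, and hence an average of matchings. Given a matching, direct each matched edge away from the vertex it is matched to. We obtain a random partial orientation of $G[N]$ with all out-degrees at most one, in which each edge is left undirected with probability at most $\epsilon$.

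A given path of length at most $2D$ has all its edges directed with probability at least $1/2$. There are at most $n^{2D+2}$ such paths. By independent sampling, we can therefore fix $J=O(\log^2n)$ of these partial orientations such that each such path has all its edges directed in one of them.

Call a path, traversed in a given direction, \emph{rising} if all its edges point forwards in one of the $J$ orientations. Call it \emph{falling} if its reverse is rising. Since out-degrees are at most one, a backward edge cannot be followed by a forward edge. Therefore
\begin{equation}\label{eq:updown}
\text{each path of length at most $2D$ is a rising path followed by a falling one.}
\end{equation}

\emph{The bound $c^{j/2}$.} Let $R_i$ be the matrix counting rising paths of length $i\le 2D$. Its row sums are at most $J$, and by \eqref{eq:growth} its column sums are at most $\Lambda c^i$. The norm of a nonnegative matrix is at most the geometric mean of its largest row sum and its largest column sum, so $\|R_i\|\le n^{o(1)}c^{i/2}$. By \eqref{eq:updown}, $M_j\le\sum_{i=0}^jR_iR_{j-i}^{\mathsf T}$ entrywise for $j\le2D$. Also $M_{i+j}\le M_iM_j$ entrywise, and the norm is monotone on nonnegative matrices. Since $B\ell/D$ is bounded, we get
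\begin{equation}\label{eq:half}
\|M_j\|\le n^{o(1)}c^{j/2}\qquad(j\le\max(B,3)\ell).
\end{equation}

\emph{The polynomial gain.} Let $m=\lceil\ell/D\rceil=O(1)$, so that $c^{mD}\ge n$ and $2mD\le3\ell$. Cut a path of length $2mD$ into $2m$ blocks of length $D$. By \eqref{eq:updown}, a block that is not rising can only be followed by a falling block. Suppose that no block is both rising and falling. Then all blocks after a non-rising block are falling. So either the first $m$ blocks are all rising or the last $m$ blocks are all falling. Let $Z$ count the paths of length $D$ that are both rising and falling. We have shown that, entrywise,
\[ M_{2mD}\le R_D^mM_{mD}+M_{mD}(R_D^{\mathsf T})^m+\sum_{i=0}^{2m-1}M_{iD}\,Z\,M_{(2m-1-i)D}. \]
All row and column sums of $Z$ are at most $J$, so
\[ \|Z\|\le J=c^{D/2}n^{-(\beta\log c)/2+o(1)}. \]
The row sums of $R_D^m$ are at most $J^m$, so its column sums are at most $|N|J^m$, and
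\[ \|R_D^m\|\le J^m|N|^{1/2}\le c^{mD/2}n^{-\zeta/2+o(1)}. \]
Together with \eqref{eq:half}, these give $\|M_{2mD}\|\le c^{mD}n^{-\kappa+o(1)}$ for $\kappa=\frac12\min(\zeta,\beta\log c)$. For general $j$, split off $\lfloor j/(3\ell)\rfloor$ factors $M_{2mD}$ and apply \eqref{eq:half} to the remainder.
\end{proof}

A cycle may contain many deleted edges, and bounding an inclusion--exclusion sum term by term would then lose a power of $n$. The following elementary cancellation avoids this loss.

\begin{lem}\label{lem:sign}
Let $x_1<\dots<x_m$ be integers, with $m\ge1$. Call a subset $S$ of them \emph{admissible} if consecutive elements of $S$ differ by at most $\ell+1$. Then the sum of $(-1)^{|S|}$ over the admissible sets containing $x_1$ and $x_m$ lies in $\{-1,0,1\}$.
\end{lem}

\begin{proof}
Let $\varphi_i$ be the corresponding sum over admissible sets with least element $x_1$ and greatest element $x_i$. Put $\Phi_i=\varphi_1+\dots+\varphi_i$, so that $\Phi_0=0$ and $\Phi_1=-1$. For $i\ge2$, let $i'\le i$ be the least index with $x_i-x_{i'}\le\ell+1$. Considering the second largest element of $S$ gives $\varphi_i=-(\Phi_{i-1}-\Phi_{i'-1})$, that is, $\Phi_i=\Phi_{i'-1}$. By induction every $\Phi_i$ is $0$ or $-1$, and $\varphi_m=\Phi_m-\Phi_{m-1}$.
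\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
Take $\kappa$ from Lemma \ref{lem:small} with $\zeta=\eta/2$, and choose $A$ with $\kappa\lfloor(A-1)/3\rfloor\ge2$. For a path $g$ in $K_n$, put
\[ u(g)=\one[\,|g|\le\ell\text{ and }g\subseteq G\,],\qquad w(g)=a(g)-u(g). \]
Here and below, $a$ is evaluated at $G$. A path of length zero has $u=1$ and $w=0$.

\medskip
\emph{Step 1: an estimate that does not involve $T$.} Fix $r\ge1$ and positive integers $i_1,j_1,\dots,i_r,j_r$ with sum $k\in[A\ell,B\ell]$. Let $\gamma=(\gamma_1,\dots,\gamma_r)$ be vertex-disjoint directed paths in $K_n$ of lengths $i_1,\dots,i_r$. Define
\[ U(\gamma,\mathbf j)=\sum_{g_1,\dots,g_r}\ \prod_{s=1}^rw(g_s), \]
where the sum is over directed paths of lengths $\mathbf j=(j_1,\dots,j_r)$ such that the concatenation $\gamma_1g_1\cdots\gamma_rg_r$ is a $k$-cycle of $K_n$. We claim that w.h.p., for all such choices in which every $\gamma_s$ lies in $G$,
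\begin{equation}\label{eq:U}
|U(\gamma,\mathbf j)|\le\prod_{s=1}^rc^{j_s/2}\,n^{-1/2+\eta/4}.
\end{equation}

If $g$ has length $j>\ell$, then $w(g)=a(g)$ is the weight of a bridge. If $g$ has edges $e_1,\dots,e_j$ with $j\le\ell$, then by telescoping
\[ w(g)=-p\sum_{m=1}^jG_{e_1}\cdots G_{e_{m-1}}\,a_{e_{m+1}}\cdots a_{e_j}. \]
Each summand is the weight of two tails of total length $j-1$, pinned at the two ends of $g$. Moreover
\[ p\,c^{j-1}=c^j/n\le\sqrt c\cdot c^{j/2}/\sqrt n. \]
So $U(\gamma,\mathbf j)$ is a linear combination of at most $(B\ell)^r$ template sums. Each template has at most $2r$ components and is pinned at the ends of the $\gamma_s$, and $\Omega$ is the set of vertices outside $\gamma$. For each fixed even $q$, Lemma \ref{lem:moment} and the triangle inequality give
\[ \big(\E_\P U(\gamma,\mathbf j)^q\big)^{1/q}\le(\log n)^{Cr}\prod_{s=1}^r\frac{c^{j_s/2}}{\sqrt n}. \]

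Let $i=i_1+\dots+i_r$. There are at most $n^{i+r}$ choices of $\gamma$. Given the spins, $\gamma$ lies in $G$ with probability at most $(2c/n)^i$. This event is conditionally independent of $U(\gamma,\mathbf j)$, which does not involve the edges of $\gamma$. There are at most $(B\ell)^{2r}$ choices of lengths. By Markov's inequality, the expected number of violations of \eqref{eq:U} is at most
\[ \sum_{r\ge1}(B\ell)^{2r}\,n^r\,(2c)^{B\ell}\big((\log n)^Cn^{-\eta/4}\big)^{qr}. \]
Since $(2c)^{B\ell}=n^{O(1)}$, this is $o(1)$ for a sufficiently large fixed $q$. The claim follows.

From now on, assume that $G$ satisfies \eqref{eq:growth}, \eqref{eq:U} and the conclusion of Lemma \ref{lem:small}. Let $T\subseteq E(G)$ be any set of at most $n^{1/2-\eta}$ edges, and let $V$ be the set of their ends. Let $N$ be the set of vertices within distance $\ell/2$ of $V$ in $G$. By \eqref{eq:growth},
\[ |N|\le|V|\,n^{o(1)}c^{\ell/2}\le n^{1-\eta+o(1)}\le n^{1-\zeta}, \]
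so Lemma \ref{lem:small} applies to $N$. Note that a path $g$ with both ends in $V$ and $u(g)=1$ lies in $G[N]$.

\medskip
\emph{Step 2: expanding the difference.} Deleting $T$ replaces $a_e$ by $a_e-\one[e\in T]$. Hence
\begin{equation}\label{eq:expand}
Y_k(G\setminus T)-Y_k(G)=\sum_{\Cy}\ \sum_{\emptyset\ne S\subseteq T\cap\Cy}(-1)^{|S|}\prod_g\big(u(g)+w(g)\big),
\end{equation}
where $g$ runs over the \emph{gaps}, the $|S|$ paths that remain when the edges of $S$ are removed from $\Cy$. Multiply out the product. Let $\Sigma_r$ be the sum of the terms in which exactly $r$ gaps receive the factor $w$. We may assume that these gaps have positive length, since otherwise the term vanishes.

\medskip
\emph{Step 3: the term $\Sigma_0$.} Only cycles $\Cy\subseteq G[N]$ contribute. Number the edges of such a cycle in order, and group the sets $S$ by their first and last elements. Within a group, the gap from the last element round to the first is fixed. By Lemma \ref{lem:sign}, each group contributes at most $1$ in absolute value, so $\Cy$ contributes at most $k^2$. The number of $k$-cycles in $G[N]$ is at most the sum of the entries of $M_{k-1}$. By the choice of $A$,
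\[ |\Sigma_0|\le k^2\,n\,\|M_{k-1}\|\le c^{k/2}n^{-1+o(1)}. \]

\medskip
\emph{Step 4: the terms $\Sigma_r$ with $r\ge1$.} Remove the edges and interior vertices of the $r$ gaps that receive $w$. This leaves $r$ vertex-disjoint paths $\gamma_1,\dots,\gamma_r$, each beginning and ending with an edge of $S$ (possibly the same edge). With these paths fixed, the sum over $S$ factorizes. For a path $\pi$ of positive length, define
\[ \chi(\pi)=\sum_{S}(-1)^{|S|}\prod_gu(g), \]
where $S$ ranges over the subsets of $T\cap\pi$ containing the first and last edges of $\pi$, and $g$ ranges over the gaps between consecutive edges of $S$. There are $2r$ ways to orient the cycle and choose which path is $\gamma_1$. Therefore
\[ \Sigma_r=\frac1{2r}\sum_{i_1+j_1+\dots+i_r+j_r=k}\ \sum_\gamma U(\gamma,\mathbf j)\prod_{s=1}^r\chi(\gamma_s), \]
with the lengths and $\gamma$ as in Step 1.

If $\chi(\pi)\ne0$, then $\pi$ lies in $G[N]$ and has both ends in $V$. In that case $|\chi(\pi)|\le1$ by Lemma \ref{lem:sign}. The number of such directed paths of length $i$ is at most
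\[ \one_V^{\mathsf T}M_i\one_V\le|V|\,\|M_i\|\le c^{i/2}n^{1/2-\eta+o(1)}. \]
Combining this with \eqref{eq:U}, we get
\[ |\Sigma_r|\le c^{k/2}\Big((B\ell)^2\cdot n^{1/2-\eta+o(1)}\cdot n^{-1/2+\eta/4}\Big)^r=c^{k/2}\big(n^{-3\eta/4+o(1)}\big)^r, \]
where the $o(1)$ term is uniform in $T$, $k$ and $r$. Summing over $r\ge0$ shows that \eqref{eq:expand} has absolute value at most $c^{k/2}n^{-\eta/2}$ for large $n$.
\end{proof}

\section{Concluding remarks}
The proofs locate the first of the two jumps up to a factor $\log\log n$ in $1-\lambda$. Let $\lambda<1$, and apply Proposition \ref{prop:dual} to the pseudometric $\min(\dist,t)$. A $1$-Lipschitz function now has variance at most $t^2$, so the terms of \eqref{eq:diff} with $m>D$ contribute at most $t(\sum_{m>D}b_m\lambda^m)^{1/2}$. Hence
\[ \min_\mu\mu(\dist\ge t)\le\frac{C_1^D}t+C\Big(\frac{\lambda^D}{1-\lambda}\Big)^{1/2}. \]
Taking $D=\lceil2\log\log n/(1-\lambda)\rceil$ and $t=C_1^D\log n$ shows that $n^{o(1)}$ edits suffice w.h.p.\ when $1-\lambda\gg\log\log n/\log n$. By Theorem \ref{thm:lb}, for $c>1$ and $1-\lambda\ll1/\log n$ one needs $n^{1/2-o(1)}$ edits. We have not determined what happens between these two ranges.

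The results can also be read as statements about testing against an adversary. Below the threshold, Theorem \ref{thm:tight} shows that any budget of edits tending to infinity reduces every test to random guessing, asymptotically. At the threshold, letting $B\to\infty$ slowly in the proof of Theorem \ref{thm:lb} produces two sets of graphs at distance more than $n^{1/2-\eta}$ from each other, one typical for $\P$ and one for $\Q$. Choosing the nearer set is a consistent test that withstands $\frac12n^{1/2-\eta}$ edits, whereas by Theorem \ref{thm:ub} no test withstands $\sqrt n$ edits. We do not know whether such a test can run in polynomial time.

Finally, we have found the exponent of $W_n$ at $\lambda=1$ but not its exact order. The lower bound loses a factor $n^{o(1)}$, partly because Lemma \ref{lem:moment} is proved only for fixed moments, and we do not claim that the power $1/4$ of the logarithm in Theorem \ref{thm:ub} is optimal. It would be interesting to decide whether $\sqrt n/W_n$ is bounded by a power of $\log n$ at the threshold.

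\end{document}
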